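# Spatial Induction Without a Map: In-Context Recovery of Geometry from Typical Cellular Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial induction heads infer the rule of a stochastic cellular automaton in context, but they store its geometry in their weights. We study the problem when the geometry is hidden too: the cells appear in an arbitrary unknown order, and only one trajectory is observed. The obstacle is feedback, since the unknown rule generates the inputs from which it must be learned. We overcome it by proving that typical stochastic cellular automata with large rule tables are exponentially ergodic. In particular, in every dimension and at every fixed positive noise level, the fraction of non-ergodic deterministic rules is doubly exponentially small in the neighborhood size. We then show that a typical rule gives its $k$ neighbors distinct nonzero stationary covariances. For $n$ cells and $V$ states, the geometry can therefore be recovered exactly from $V^{O(k)}\log n$ frames in time $V^{O(k)}n^2\log n$. Order $\log n$ frames are necessary. Finally, a transformer with three attention layers and width $\mathrm{poly}(V^k,\log n)$ performs this recovery in context, and then reproduces the counting predictor of an observer who was told the geometry.

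## 1 Introduction

An *induction head* predicts by finding earlier occurrences of the present context and copying what followed (Olsson et al., 2022). Kazemian et al. (2026) extend this circuit to cellular automata. Their *spatial induction head* gathers the neighbors of a cell from a flattened grid, matches their configuration against precedent, and approximates the Bayes predictor for a random rule. It relies on one fixed layout, which its positional table encodes. If the cells are shuffled, the circuit reads the wrong tokens.

A model with no geometric prior would have to find the neighbors from the trajectory itself. Exhaustive search considers about $n^k$ parent sets per cell. Attention suggests a cheaper method, which is to score pairs of cells by the correlation of their histories. Whether this works depends on the long-run law of the automaton. Some noisy automata remember their initial condition forever (Toom, 1980; Gács, 2001), and noisy parity rules have no stationary pairwise correlations at all. Drawing the rule at random does not immediately help, because the distribution of its inputs then depends on the same random draw.

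Two questions follow. How does a typical stochastic cellular automaton behave over long times? And does one trajectory reveal its geometry in a form that attention can read?

We answer both for large rule tables, in two regimes. The first has a fixed alphabet, any fixed positive noise level and a large radius. The second has a fixed neighborhood, a large alphabet and exactly the Dirichlet prior of Kazemian et al.

**Contributions.**

- **Typical Ergodicity:** With high probability, a random rule forgets every initial condition exponentially fast, on $\mathbb Z^d$ and on all large tori (Theorem 4).
- **Geometry from One Trajectory:** Pairwise covariances and a local test recover all parents, in an order that is consistent across cells (Theorem 5). Mixing and nonvanishing correlations are proved, not assumed.
- **In-Context Construction:** One transformer with three attention layers handles every layout and, after a burn-in, matches the counting predictor that knows the geometry (Theorem 6).

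## 2 Related work

**Induction heads and latent structure.** Statistical induction heads are studied by Edelman et al. (2024) and Ekbote et al. (2025). Nichani et al. (2024) and Chen et al. (2024) show how training can store a fixed dependency structure in attention. D'Angelo et al. (2025) and Wei et al. (2026) study selection of causal structure in context, and Feder and Urbanke (2026) compare trained transformers with Bayes predictors on sources with hidden structure. Guo and Liu (2026) report that attention does not reliably learn the locality of cellular automata. We infer an entire unknown layout, with many parents per cell, within one sequence.

**Ergodicity of noisy automata.** Classical criteria require weak one-step influence, and hence high noise (Vaserstein, 1969). Maes and Shlosman (1991) give a finite-volume criterion. At low noise, ergodicity is known for structured families, including nilpotent, permutive and surjective rules under suitable noise (Marcovici et al., 2019). To our knowledge, it was not known for typical rules at low noise.

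**Learning dependency graphs.** Le Roux et al. (2007) recover pixel layouts empirically from correlations. Our screen-then-test algorithm follows Bresler et al. (2008), whose fast method assumes correlation decay and nonvanishing edge correlations. Gaitonde et al. (2025) avoid the parity barrier by observing asynchronous Glauber updates, which synchronous automata do not provide. Smoothed junta learning (Kalai and Teng, 2008; Chandrasekaran and Klivans, 2025) perturbs the input distribution independently of the target. Feedback removes that independence.

**Proof ideas.** Comparing two trajectories under a random rule goes back to the annealed approximation of Derrida and Pomeau (1986). Our second-moment calculation is related to soft covering (Wyner, 1975) and to the analysis of noisy random circuits (Dalzell et al., 2024). The annealed and circuit models draw fresh gates at every step. Here one table is reused throughout space and time.

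## 3 The task and the layout problem

### 3.1 Cellular automata

Fix a norm on $\mathbb R^d$ in which the coordinate vectors have length one. Put $B(a)=\{z\in\mathbb Z^d:\|z\|\le a\}$. For $r\ge1$, the neighborhood is $D=B(r)$, of size $k\ge3$. This includes the elementary, von Neumann and Moore neighborhoods. The states are $\mathcal S=\{0,\dots,V-1\}$, with $V\ge2$, and the rule table has $M=V^k$ rows.

**Definition 1 (Stochastic cellular automaton).** A rule $f$ assigns a distribution $f(\cdot\mid c)$ to each $c\in\mathcal S^D$. Given the frame $x_{t-1}$, the cells update independently:
$$x_{t,z}\sim f(\cdot\mid c_{t,z}),\qquad c_{t,z}=(x_{t-1,z+\delta})_{\delta\in D}.$$
We call $c_{t,z}$ the *window* of the site $(t,z)$. The cells form $\mathbb Z^d$ or a torus with $n$ cells.

The rows of $f$ are drawn independently from one law, in either of two regimes.

- **(A) Large radius.** The alphabet and row law are fixed, and $r\to\infty$. The law is invariant under permutations of $\mathcal S$, is not the point mass at the uniform row, and has all entries at least some $\eta>0$.
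- **(B) Large alphabet.** The radius and $\alpha>0$ are fixed, the rows are $\mathrm{Dir}(\alpha\mathbf 1_V)$, and $V\to\infty$.

*Example.* Take a uniformly random deterministic rule, or a Dirichlet rule, and replace each output by a uniform state with a fixed probability in $(0,1)$. This is regime (A).

Implicit constants depend only on the fixed data of the regime. All theorems assume that $M$ is large enough and that every torus side exceeds a sufficiently large constant times $r$.

### 3.2 Hidden layouts

**Definition 2 (Layout, recovery).** A *layout* is a bijection between $n$ slots and the cells. Every frame is emitted in slot order. An algorithm *recovers the geometry* if, for some ordering $\delta_1,\dots,\delta_k$ of $D$, it returns for every cell $z$ the slots of $z+\delta_1,\dots,z+\delta_k$, in that order.

**Proposition 3 (Frames required).** Recovery from $T$ frames with probability at least $1/2$, under a uniformly random layout, requires $V^{nT}\ge n!/(2n\,k!)$. For fixed $k$, this gives $T\ge(1-o(1))\log_V n$.

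*Proof.* Since $D$ generates the torus, an output, an ordering of $D$ and the cell in the first slot determine the layout. Each output is thus correct for at most $n\,k!$ layouts. For fixed internal randomness there are at most $V^{nT}$ outputs. ∎

The first few frames are therefore not enough, even when the initial frame is uniform.

### 3.3 The model and the Bayes target

We use causal transformers with absolute positional tables, softmax attention, residual connections and constant-depth ReLU MLPs. Width counts all heads and hidden units. The output is read directly as a probability vector.

Let $n_{c,y}$ count the observed transitions from window $c$ to state $y$, and let $n_c=\sum_y n_{c,y}$. The target is
$$\widehat P_\alpha(y\mid c)=\frac{n_{c,y}+\alpha}{n_c+V\alpha},$$
evaluated at the true window of the next cell. Under the Dirichlet prior, with an initial frame independent of $f$, this is the Bayes predictor of an observer who knows the layout (Kazemian et al., 2026). It does not depend on how $D$ is ordered.

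## 4 Spatial induction without a map: ergodicity and construction

### 4.1 Typical rules forget

Let $P$ be the transition operator. For a function $h$ of finitely many cells, let $\mathrm{osc}_z h$ be the largest change caused by altering cell $z$, and put $\|h\|_{\rm osc}=\sum_z\mathrm{osc}_z h$.

**Theorem 4 (Typical ergodicity).** There are a constant $s$ and a number $\rho=M^{-\Omega(1)}$ such that, with probability $1-M^{-\Omega(1)}$ over $f$,
$$\|P^th\|_{\rm osc}\le k^s\rho^{\lfloor t/s\rfloor}\|h\|_{\rm osc}\qquad\text{for all }h\text{ and }t,\tag{1}$$
on $\mathbb Z^d$ and on every admissible torus. Hence there is a unique stationary law $\pi$, and the right side of (1) bounds $\sup_x|P^th(x)-\pi(h)|$. In regime (A), the failure probability is $\exp(-M^{\Omega(1)})$.

**Proof sketch.** We show that changing one initial cell barely changes the law of the whole frame $s$ steps later. A second moment over $f$ compares two trajectories, which interact only where they use the same row. Tracing such coincidences backward along rays shows that their rarity outweighs their contribution. Concentration over the table then makes the bound uniform in the initial frame. See Appendix B.

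### 4.2 Covariances locate the neighbors

Let $\psi(a)=\mathbf 1[a=0]-\mathbf 1[a=1]$. From frames $0,\dots,T_0$, form the empirical covariance $\widehat C(z,w)$ of $\psi(x_{t,z})$ and $\psi(x_{t-1,w})$ over $1\le t\le T_0$. Given thresholds $\gamma$ and $\zeta$, process each cell $z$ as follows.

1. *Screen.* Keep the candidates $\mathcal C_z=\{w:|\widehat C(z,w)|\ge\gamma/2\}$.
2. *Test.* For each observed pattern on $\mathcal C_z$, average $\psi(x_{t,z})$ over the times at which $x_{t-1}$ shows that pattern. Retain $w$ if two patterns differing only at $w$ have averages at least $\zeta$ apart.
3. *Order.* Sort the retained cells by $\widehat C(z,w)$.

**Theorem 5 (Recovery from one trajectory).** There are $\gamma,\zeta\ge M^{-O(1)}$ and $T_0=M^{O(1)}\log n$ with the following property. For each admissible torus, with probability $1-M^{-\Omega(1)}$ over $f$, and for every initial frame and layout, the algorithm recovers the geometry in time $M^{O(1)}n^2\log n$ with probability at least $1-n^{-10}$ over the trajectory.

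**Proof sketch.** Changing one row affects a stationary covariance directly, and also indirectly through $\pi$. Theorem 4 and a balance estimate show that the direct effect dominates. The covariance is therefore monotone in many independent random signs, so it is unlikely to be near zero or near another neighbor's covariance. See Appendix C.

### 4.3 The circuit

**Theorem 6 (End-to-end induction with hidden geometry).** For all $n$, horizons $T$ and $\alpha,\epsilon>0$, there is a transformer with three attention layers and width $\mathrm{poly}(M,\log n)$ such that the following holds. Under the probability guarantees of Theorem 5, all its predictions for frames $t\ge T_0+2$ are within $\epsilon$ of $\widehat P_\alpha$ in every coordinate. Its weights do not depend on the rule, the layout or the individual side lengths. Its width does not depend on $T$ or $\epsilon$.

**Proof sketch.** Layer 1 collects the history of each slot. Layer 2 uses covariances of histories as attention scores and retrieves the parents. Layer 3 matches and counts. See Appendix D.

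## 5 Conclusion

Typical stochastic cellular automata with large tables are ergodic, and their pairwise statistics reveal their geometry. One more attention layer therefore lets a spatial induction head infer the layout along with the rule.

The results are asymptotic in the table size and do not cover the small tables used in the experiments of Kazemian et al. At fixed alphabet size they need a positive noise floor. Theorem 6 is a construction, and we do not show that training finds it.

## A Roadmap and conventions

Part I proves Theorem 4, Part II proves Theorem 5, and Part III proves Theorem 6.

Write $F(c)=f(0\mid c)-f(1\mid c)$. In both regimes we may assume that the rows are i.i.d. with a permutation-invariant law, and that there are $\eta,q,\zeta$ with
$$\eta\le f(y\mid c)\le q,\qquad \eta^k,\ \zeta\ge M^{-O(1)},\qquad q^k\le M^{-\Omega(1)},\qquad \Pr(|F(c)|\ge\zeta)=\Omega(1).$$

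In (A), take $q=1-\eta$ and a small constant $\zeta$.

In (B), each entry is $\mathrm{Beta}(\alpha,(V-1)\alpha)$, so its moment of any fixed order $j>-\alpha$ is $O(V^{-j})$. By Markov's inequality, all entries lie in $[\eta,q]=[V^{-C},V^{-1/2}]$ with probability $1-O(1/V)$, for a large constant $C$. We condition each row on this event. The variable $VF(c)$ converges in law to a nondegenerate difference of Gamma variables, so we can take $\zeta$ of order $1/V$.

Define
$$R(a,a')=V\,\mathbb E[f(a\mid c)f(a'\mid c)],\qquad \lambda=V\max_{a,a'}R(a,a').$$
Since $\mathbb Ef(a\mid c)=1/V$, each $R(a,\cdot)$ is a distribution with entries at most $q$. Thus $1\le\lambda\le Vq$. In (B), $\lambda=O(1)$. In both regimes, every fixed power of $k$ is $M^{o(1)}$.

---

**PART I — THE DYNAMICS**

## B Ergodicity of typical rules

### B.1 A finite system

In (A), choose $p>1$, then integers $s\ge2$ and $L\ge2$, so that
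$$(Vq)^p<V,\qquad q^{s-1}\le 1/V,\qquad (Vq)^p\le V^{\vartheta},\quad\text{where }\vartheta=\Big(\frac{L+1}{L+s}\Big)^d.\tag{2}$$
In (B), take $p=s=L=2$. For $0\le t\le s$, put
$$I_t=B((L+t)r),\qquad \Lambda_t=B((L+2s-t)r).$$
Then $I_t\subseteq\Lambda_t$ and $I_s=\Lambda_s$. Cells of $\Lambda_t$ have all their parents in $\Lambda_{t-1}$. Cells outside $I_t$ have no parent in $I_{t-1}$.

Consider the $S=O(k)$ sites $(t,z)$ with $1\le t\le s$ and $z\in\Lambda_t$. Call a site *inner* if $z\in I_t$, and *outer* otherwise. Write $b$ for the outer values, $u=(u_1,\dots,u_{s-1})$ for the inner values before time $s$, and $y$ for the values at time $s$.

Fix initial frames $x,x'$ that differ only at the origin. The law of $b$ is the same under both. Define
$$Z(f)=\mathbb E_b\, d_{\rm TV}\big(\Pr\nolimits_x(y\in\cdot\mid b),\ \Pr\nolimits_{x'}(y\in\cdot\mid b)\big).$$
This equals the total variation distance between the two laws of $(b,y)$.

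The at most $2S$ windows used at time 1 under $x$ or $x'$ are the *initial windows*. Condition on their rows. The two laws $\nu,\nu'$ of $u_1$ are now fixed product measures. Their factors have entries at most $q$ and agree outside $D$.

Call a trajectory *simple* if its windows at times $t\ge2$ differ from one another and from all initial windows. This depends only on $(b,u)$.

**Lemma B.1 (Collisions).** Suppose each cell of each frame is either fixed or random. Suppose that, given earlier frames, the random cells of a frame are independent, with point probabilities at most $q$. Then a window consisting of random cells equals a given configuration, or the window of another given site, with probability at most $q^k$.

*Proof.* The first case is immediate. In the second, let the two windows be centered at $z$ and $z'$, the first consisting of random cells. Expose the fixed cells, then the frames in order. Within a frame, proceed by increasing inner product with $z-z'$.

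Equality imposes $k$ equations between pairs of cells. The later cell of each pair is random. These $k$ cells are distinct: in a common frame they are the cells $z+\delta$, and otherwise all $2k$ cells are distinct. Each takes its required value with conditional probability at most $q$. ∎

Thus, for every $f$, a trajectory fails to be simple with probability at most $3S^2q^k$.

### B.2 The echo process

Fix a simple trajectory $(b,u,y)$ and write $u_s=y$. We generate new inner values $v=(v_1,\dots,v_{s-1})$ with the same fixed $b$. Draw $v_1$ from $\nu$ or $\nu'$.

For $2\le t\le s$, call the inner site $(t,z)$ *matched* if its window in $(b,v)$ equals the window in $(b,u)$ of an inner site $(t',z')$ with $t'\ge2$. That site is unique, by simplicity. Put
$$Q_{t,z}=\begin{cases}R(u_{t',z'},\cdot)&\text{if }(t,z)\text{ is matched},\\ \text{uniform on }\mathcal S&\text{otherwise.}\end{cases}$$
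For $2\le t<s$, draw the cells $v_{t,z}\sim Q_{t,z}$ independently given the past. Let $m$ be the number of matched sites at time $s$.

**Lemma B.2 (Few echoes).** Uniformly in all the fixed data, $\mathbb E\lambda^{pm}\le M^{o(1)}$.

*Proof.* In (B), both $\lambda$ and $m$ are bounded. Consider (A), and fix $\varepsilon\in(0,1/4)$.

*Step 1: records.* Partition $I_s$ into $O_\varepsilon(1)$ pieces of diameter at most $\varepsilon r$. For each $t\in\{2,\dots,s\}$ and each piece containing a matched site at time $t$, record the first such site and the site it matches. There are $k^{O_\varepsilon(1)}$ possible records.

A record determines the union $A_t$ of the pieces used at time $t$, and $A_t$ contains all matched sites at that time. For $1\le t<s$, it also determines the set $H_t\subseteq I_t$ of inner parents of the sites recorded at time $t+1$, together with the values of $v_t$ on $H_t$. Define
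$$\ell_t(w)=\begin{cases}0&w\notin H_t,\\ \log(1/q)&w\in H_t,\text{ and either }t=1\text{ or }w\in A_t,\\ \log V&\text{otherwise.}\end{cases}$$
Every inner cell takes a prescribed value with conditional probability at most $q$. An unmatched cell does so with probability $1/V$, and being matched is determined by the previous frame. Exposing frames in order gives
$$\Pr(\text{record})\le\exp\Big(-\sum_{t,w}\ell_t(w)\Big).\tag{3}$$

*Step 2: rays.* Let $[\cdot]$ denote coordinatewise rounding. For large $r$, it moves a point by at most $\varepsilon r$. For $\xi\in\mathbb R^d$ with $\|\xi\|\le(1-3\varepsilon)r$, put $\xi_t=[(L+t)\xi]\in I_t$. Then $\|\xi_{t+1}-\xi_t\|\le(1-\varepsilon)r$.

If $\xi_{t+1}\in A_{t+1}$, a recorded site lies within $\varepsilon r$ of $\xi_{t+1}$, and hence within $r$ of $\xi_t$. So $\xi_t\in H_t$.

Suppose $\xi_s\in A_s$, and follow the ray backward. If it first leaves the sets $A_t$ at some $t\ge2$, then $\ell_t(\xi_t)=\log V$. Otherwise it pays $\log(1/q)$ at each of $s-1$ times. By (2), in either case
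$$\sum_{t=1}^{s-1}\ell_t(\xi_t)\ge\log V.\tag{4}$$

*Step 3: integration.* The set $\{\xi\in\mathbb R^d:[(L+s)\xi]\in A_s\}$ has volume $|A_s|/(L+s)^d$ and lies in the ball of radius $(1+\varepsilon)r$. Restricting it to $\|\xi\|\le(1-3\varepsilon)r$ removes volume $O(\varepsilon k)$. Also,
$$\int_{\mathbb R^d}\ell_t([(L+t)\xi])\,d\xi=(L+t)^{-d}\sum_w\ell_t(w).$$
Integrating (4) therefore yields
$$\sum_{t,w}\ell_t(w)\ge\big(\vartheta|A_s|-O(\varepsilon k)\big)\log V.$$
By (2), $\lambda^{pm}\le V^{\vartheta|A_s|}$. Summing over records and using (3),
$$\mathbb E\lambda^{pm}\le k^{O_\varepsilon(1)}V^{O(\varepsilon k)}.$$
The constant in $O(\varepsilon k)$ does not depend on $\varepsilon$, which was arbitrary. ∎

### B.3 The second moment

**Lemma B.3.** Conditionally on any initial rows, $\mathbb EZ\le M^{-\Omega(1)}$.

*Proof.* *Step 1: truncation.* Fix $b$, and let $\mathcal U$ be the set of $u$ for which $(b,u)$ is simple. With $u_s=y$, put
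$$G(y)=\sum_{u\in\mathcal U}(\nu-\nu')(u_1)\prod_{t=2}^s\prod_{z\in I_t}f(u_{t,z}\mid c_{t,z}).$$
Discarding nonsimple trajectories gives
$$Z\le3S^2q^k+\tfrac12\,\mathbb E_b\sum_y|G(y)|.\tag{5}$$

We average over the joint law of $(f,b)$. The likelihood of $b$ involves only initial rows and rows used at outer sites, and $b$ determines which rows these are. Given $b$, all other rows remain i.i.d. from the prior. Only those other rows occur in the products defining $G$.

*Step 2: two copies.* Expand $G(y)^2$ as a sum over $u,v\in\mathcal U$. Each copy uses each row at most once. A row used by one copy has expectation $1/V$. A row used by both, with outputs $a$ and $a'$, contributes $R(a,a')/V$. With $N=\sum_{t=2}^s|I_t|$, we obtain
$$V^{|I_s|}\sum_y\mathbb E[G(y)^2\mid b]=\sum_{u\in\mathcal U}\sum_y(\nu-\nu')(u_1)\,V^{-N}J(u,y),$$
where
$$J(u,y)=\mathbb E_\nu[W\mathbf 1_{v\in\mathcal U}]-\mathbb E_{\nu'}[W\mathbf 1_{v\in\mathcal U}],\qquad W=\prod_{z\in I_s}VQ_{s,z}(y_z)\le\lambda^m.$$
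The expectations defining $J$ are over the echo process. The absolute weights multiplying $J$ sum to at most 2. By Cauchy–Schwarz,
$$\Big(\mathbb E\Big[\sum_y|G(y)|\ \Big|\ b\Big]\Big)^2\le2\max_{u\in\mathcal U,\,y}|J(u,y)|.\tag{6}$$

*Step 3: cancellation.* Couple the two echo processes so that their first frames agree outside $D$. If their kernels at time 2 agree, continue them identically.

At time 2, only windows centered in $B(2r)$ can differ. These windows lie in $B(3r)\subseteq I_1$, so they consist of random cells. Let $E$ be the event that, in either process, one of them equals an initial window, a window of $(b,u)$, or another window of the same process. Lemma B.1 gives $\Pr(E)\le8S^2q^k$.

Outside $E$, these sites are unmatched in both processes and take part in no collision. The two processes then have the same later frames, the same $W$ and the same value of $\mathbf 1_{v\in\mathcal U}$. By Hölder's inequality and Lemma B.2,
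$$|J(u,y)|\le2M^{o(1)}(8S^2q^k)^{1-1/p}=M^{-\Omega(1)}.$$
Substitute this into (6) and (5). ∎

### B.4 All initial frames at once

We use Theorem 6.7 of Boucheron et al. (2013). Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$-th variable. If $\sum_i(Z-Z_i)^2\le\sigma^2$ almost surely, then $\Pr(Z>\mathbb EZ+a)\le e^{-a^2/(2\sigma^2)}$.

*Proof of Theorem 4.* For a noninitial row $c$, let $p_c(f)$ be the probability that the finite system uses $c$, summed over the two starts $x,x'$. If row $c$ is changed, the old and new trajectories can be coupled until its first use. So $Z$ changes by at most $p_c(f)$.

Lemma B.1 gives $p_c\le2Sq^k$, and $\sum_cp_c\le2S$. Hence $\sum_cp_c^2\le4S^2q^k$. Apply the concentration inequality with $a=q^{k/4}$, together with Lemma B.3. For some $\theta=M^{-\Omega(1)}$,
$$\Pr(Z>\theta)\le\exp\big(-q^{-k/2}/(8S^2)\big)=\exp(-M^{\Omega(1)}).$$
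This holds for any initial rows, and therefore unconditionally. There are only $M^{O(1)}$ pairs $(x,x')$ restricted to $\Lambda_0$. With probability $1-\exp(-M^{\Omega(1)})$, all of them have $Z\le\theta$. Call such a rule *forgetful*.

Now work on $\mathbb Z^d$, or on a torus into which $\Lambda_0$ embeds. The sites outside the sets $I_t$ evolve autonomously, with the same law under $x$ and $x'$. Given all of them, the law of $y$ depends only on $b$. For a forgetful rule we can thus couple the frames at time $s$ so that they always agree outside $I_s$, and agree everywhere with probability at least $1-\theta$. By translation,
$$\mathrm{osc}_w(P^sh)\le\theta\sum_{z\in w+I_s}\mathrm{osc}_zh .$$
Summing over $w$ gives $\|P^sh\|_{\rm osc}\le\rho\|h\|_{\rm osc}$, with $\rho=\theta S$. Each cell has $k$ children, so also $\|Ph\|_{\rm osc}\le k\|h\|_{\rm osc}$. These two bounds give (1).

A stationary law exists by compactness. Since $\sup g-\inf g\le\|g\|_{\rm osc}$, inequality (1) gives uniqueness and convergence. In (B), removing the conditioning of Appendix A adds $M^{-\Omega(1)}$ to the failure probability. ∎

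We will use the consequence
$$\sum_{j\ge0}\|P^jh\|_{\rm osc}\le2sk^s\|h\|_{\rm osc}.\tag{7}$$

---

**PART II — THE GEOMETRY**

## C Recovery from one trajectory

Fix a torus. All rates are positive, so each rule has a unique stationary law, which is translation invariant. Regard $F$ as the function $x\mapsto F(x_D)$, and put $\psi_\delta(x)=\psi(x_\delta)$. The stationary covariance at offset $\delta$ is
$$C_\delta(f)=\mathrm{Cov}\big(\psi(x_{1,0}),\psi(x_{0,\delta})\big)=\pi(F\psi_\delta)-\pi(F)^2 .$$

### C.1 The effect of one row

Enlarge $\theta$ if needed, keeping $\theta=M^{-\Omega(1)}$, so that $\theta\ge q^{k/4}$ in (A) and $\theta\ge q$ in (B). Call $f$ *balanced* if $|\mathbb E_\mu F|\le\theta$ for every product measure $\mu$ on $\mathcal S^D$ in which all but at most two factors have entries at most $q$. Call $f$ *good* if it is forgetful and balanced.

**Lemma C.1.** The rule is good with probability $1-\exp(-M^{\Omega(1)})$.

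*Proof.* Only balance remains. In (B), it follows from $|F|\le q$. In (A), the values $F(c)$ are independent, centered and bounded by 1, and $\sum_c\mu(c)^2\le q^{k-2}$. By Hoeffding's inequality, a given $\mu$ fails with probability at most $2\exp(-\theta^2/(2q^{k-2}))$. By multilinearity, it suffices to check factors that are vertices of their constraint polytopes. There are $e^{O(k)}$ such products. ∎

**Lemma C.2 (Feedback is negligible).** Let $f$ and $f'$ be good, where $f'$ is obtained by moving mass $\Delta>0$ from state 1 to state 0 in row $c$. Let $\pi'$ be its stationary law and $\beta=\pi'(x_D=c)\ge\eta^k$. Then, uniformly for $\delta\in D$,
$$C_\delta(f')-C_\delta(f)=\Delta\beta\,\big(2\psi(c_\delta)+o(1)\big).$$

*Proof.* Let $P'$ be the operator of $f'$. Since $\pi'P'=\pi'$, telescoping gives
$$\pi'(h)-\pi(h)=\sum_{j\ge0}\pi'\big((P'-P)P^jh\big).\tag{8}$$
Replacing $f$ by $f'$ one cell at a time gives
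$$(P'-P)g(x)=\Delta\sum_w\mathbf 1[x_{w+D}=c]\,\big(\mathbb E_{w,0}\,g-\mathbb E_{w,1}\,g\big).\tag{9}$$
Under $\mathbb E_{w,a}$, cell $w$ equals $a$, and the other cells are independent draws from rows of $f$ or $f'$. Each indicator in (9) has mean $\beta$ under $\pi'$.

Take $h=F$ or $h=F\psi_\delta$. For $j=0$, only the $k$ cells $w\in D$ contribute. Conditioning on cell $\delta$ and using balance gives $|\mathbb E_{w,a}h|\le\theta$. This term of (8) is therefore at most $2k\theta\Delta\beta$ in absolute value.

Balance also gives $|Ph|\le\theta$. The function $Ph$ depends on at most $k^2$ cells, so $\|Ph\|_{\rm osc}\le2k^2\theta$. By (7) and (9), the terms with $j\ge1$ total at most $4sk^{s+2}\theta\Delta\beta$. Thus $\pi'(h)-\pi(h)=o(\Delta\beta)$.

Since $F'=F+2\Delta\mathbf 1[x_D=c]$, it follows that
$$\pi'(F'\psi_\delta)-\pi(F\psi_\delta)=\Delta\beta\big(2\psi(c_\delta)+o(1)\big),\qquad \pi'(F')-\pi(F)=O(\Delta\beta).$$
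Finally, $|\pi(F)|=|\pi(PF)|\le\theta$, and likewise $|\pi'(F')|\le\theta$. The squared means therefore differ by $o(\Delta\beta)$. ∎

### C.2 Separation of the covariances

Take $\zeta$ and $\gamma$ to be reciprocals of integers, with $M^{-O(1)}\le\gamma\le\zeta\eta^k/3$. The next argument is a nonlinear form of the Littlewood–Offord bound (Erdős, 1945).

**Lemma C.3.** With probability $1-M^{-\Omega(1)}$, any two of the $k+1$ numbers $0$ and $(C_\delta)_{\delta\in D}$ differ by more than $\gamma$.

*Proof.* Fix distinct $\delta,\delta'\in D$, and let $Y$ be $C_\delta$ or $C_\delta-C_{\delta'}$. Put
$$\mathcal R=\{c:c_\delta=0,\ c_{\delta'}=1,\ |F(c)|\ge\zeta\}.$$
By a Chernoff bound, $|\mathcal R|=\Omega(V^{k-2})=\Omega(M^{1/3})$, except with probability $\exp(-M^{\Omega(1)})$.

Condition on the table up to swapping the entries for states 0 and 1 within rows of $\mathcal R$. The signs $\sigma_c=\operatorname{sign}F(c)$, for $c\in\mathcal R$, are then independent and uniform. Let $\tau$ be the conditional probability that $f$ is not good, and put $g=\mathbf 1[Y>\gamma]-\mathbf 1[Y<-\gamma]$.

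Switch $\sigma_c$ from $-1$ to $+1$. If both rules are good, Lemma C.2 shows that $Y$ rises by at least $\zeta\eta^k>2\gamma$. Then $g$ does not fall, and it rises by 1 if either endpoint has $|Y|\le\gamma$. With probability at most $2\tau$, one of the rules is not good, and $g$ falls by at most 2. Hence
$$2\,\mathbb E[\sigma_cg]\ge\Pr(|Y|\le\gamma)-6\tau .$$
On the other hand, $\sum_c\mathbb E[\sigma_cg]\le\mathbb E|\sum_c\sigma_c|\le\sqrt{|\mathcal R|}$. Therefore
$$\Pr(|Y|\le\gamma)\le2|\mathcal R|^{-1/2}+6\tau.$$
Average over the conditioning, and take a union bound over the at most $k^2$ choices of $Y$. ∎

### C.3 Proof of Theorem 5

Assume that $f$ is good and satisfies Lemma C.3. Assume also that, for each $\delta\in D$, two windows $c,c'$ differing only at $\delta$ have $F(c)\ge\zeta$ and $F(c')\le-\zeta$. There are $V^{k-1}$ disjoint pairs to try, each succeeding with constant probability. All these assumptions therefore hold with probability $1-M^{-\Omega(1)}$.

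*Distant cells.* Choose a constant $t$ with $2k^s\rho^{\lfloor t/s\rfloor}\le\gamma/4$. Let $\mathcal K$ be the image of $B((2t+2)r)$ in the torus. Its size is at most $K=|B((2t+2)r)|=O(k)$. For $\delta\notin\mathcal K$, the variables $F(x_t)$ and $\psi_\delta(x_t)$ have disjoint backward cones, so they are independent given $x_0$. Hence
$$|C_\delta|=|\mathrm{Cov}_\pi(P^tF,P^t\psi_\delta)|\le\|P^t\psi_\delta\|_{\rm osc}\le\gamma/4.$$

*Time averages.* Each $\widehat C(z,w)$ is built from three time averages of functions $h(x_{t-1},x_t)$ bounded by 1. The function $\bar h(x)=\mathbb E[h(x_0,x_1)\mid x_0=x]$ depends on at most $k+1$ cells. By (7), $U=\sum_{j\ge0}(P^j\bar h-\pi(\bar h))$ is bounded by $k^{O(1)}$. It satisfies $U-PU=\bar h-\pi(\bar h)$. Thus
$$\sum_{t=1}^{T_0}\big(h(x_{t-1},x_t)-\pi(\bar h)\big)-U(x_0)+U(x_{T_0})$$
is a sum of martingale differences bounded by $k^{O(1)}$, from any initial frame.

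By Azuma's inequality, $T_0=M^{O(1)}\log n$ suffices to make
$$|\widehat C(z,w)-C_{w-z}|\le\gamma/8\quad\text{for all }z,w,$$
with probability at least $1-n^{-10}/2$. On this event, $z+D\subseteq\mathcal C_z\subseteq z+\mathcal K$. Moreover, the parents of every cell are sorted in the order of the numbers $C_\delta$.

*The local test.* Fix $z$, a set $\mathcal C$ with $z+D\subseteq\mathcal C\subseteq z+\mathcal K$, and a pattern $a$ on $\mathcal C$. Every frame after the first shows $a$ with conditional probability at least $\eta^K\ge M^{-O(1)}$. Also, the terms
$$\mathbf 1[x_{t-1,\mathcal C}=a]\,\big(\psi(x_{t,z})-F(a_{z+D})\big)$$
are bounded martingale differences. There are at most $n(V+1)^K=nM^{O(1)}$ choices of $(z,\mathcal C,a)$.

After increasing the exponent in $T_0$, Azuma's inequality gives the following with probability at least $1-n^{-10}/2$. Every such pattern occurs at least $\eta^KT_0/2$ times, and its average is within $\zeta/4$ of $F(a_{z+D})$.

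Changing a nonparent then changes the average by at most $\zeta/2$. Each parent has a pair of patterns whose averages differ by at least $3\zeta/2$. The test retains exactly the parents.

Screening takes $O(n^2T_0)$ arithmetic operations, and the other steps take $nM^{O(1)}T_0$. ∎

---

**PART III — THE CIRCUIT**

## D Proof of Theorem 6

We work on the event established in Appendix C.3. The *column* of a slot is its sequence of states in frames $0,\dots,T_0$. All intermediate results occupy disjoint residual blocks.

Two standard facts are used. First, a head with a unique highest score and Boolean values returns the selected value to within $1/4$ once its scores are scaled up, and ReLUs can then round it exactly. Second, ReLUs compute threshold gates exactly on Boolean inputs. Constant-depth MLPs of polynomial size can therefore count, add, multiply, compare and sort integers (Chandra et al., 1984).

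**Layer 1: collect columns.** Give each stream position a distinct key on the unit circle. For each head, the positional table stores as its query the key of the position to be read. With $2(T_0+1)$ heads, every token in a frame $t\ge T_0$ reads its own column. Every token in a frame $t>T_0$ also reads the column of the slot it predicts. All these positions are causally visible. Unused heads read the current position.

**Layer 2: locate and gather.** Choose $O(K^2\log n)$ subsets of slots, called buckets, with the following property. For every set of at most $K$ slots and each of its members, some bucket contains that member and none of the others. This is a superimposed code (Kautz and Singleton, 1964). Random buckets of density $1/K$ work: each meets a given requirement with probability at least $1/(eK)$, and there are $n^{O(K)}$ requirements.

Suppose a token needs the window of the site $(t,z)$, where $t>T_0$. Use one head for each bucket and each sign. Give the token $(t',w)$, at stream position $i$, the score
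$$\pm T_0^2\,\widehat C(z,w)-\Gamma\,(t'-t+1)^2-\Gamma\,\mathbf 1[w\notin\text{bucket}]+\frac{i}{2nT},\qquad\Gamma=5T_0^2 .$$
The first term is integer-valued and bilinear in the encodings of the two columns. The remaining terms are bilinear in positional features, and the last one breaks ties. The value contains the slot index, column and current state of $w$, encoded as bits.

Each $w\in\mathcal C_z$ is the only member of $\mathcal C_z$ in some bucket. All other slots in that bucket have $|\widehat C|<\gamma/2$. The head with the appropriate sign therefore returns the token $(t-1,w)$.

The MLP removes duplicates and runs the screen, test and order steps on the returned columns. This involves counting over at most $V^K=M^{O(1)}$ patterns, integer comparisons and sorting. It has constant depth and size $\mathrm{poly}(M,\log n)$. It outputs the parents' columns and the window $c_{t,z}$, in an order common to all cells.

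We use two banks of these heads, one for the token's own site and one for the site it predicts. In both cases the required frame is fully visible.

The MLP also forms a count table $N_i(c,y)$ at each position $i$:

- A token after frame $T_0+1$ counts its own transition.
- A token in frame $T_0+1$ counts all transitions of its cell at times $1,\dots,T_0+1$, using the columns.
- The first token has every entry equal to $\alpha$, and supplies the prior.
- All other tokens have zero tables.

When the predicted cell lies in a frame $t\ge T_0+2$, the visible tables sum to $n_{c,y}+\alpha$.

**Layer 3: match and count.** We use a weighted form of the matching head of Kazemian et al. (2026). Put $N_i(c)=\sum_yN_i(c,y)$. Coordinate $c$ of the key is $\log N_i(c)$, and block $c$ of the value is $N_i(c,\cdot)/N_i(c)$. If $N_i(c)=0$, use $-\Gamma'$ and the uniform vector instead, for a large number $\Gamma'$. Each coordinate is a lookup on at most two integers bounded by $T_0+1$, or is fixed by position. The preceding MLP therefore computes it exactly.

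The query is the one-hot vector of the predicted cell's window $c$. As $\Gamma'\to\infty$, block $c$ of the attention output converges, uniformly over the finitely many streams, to
$$\frac{\sum_iN_i(c,\cdot)}{\sum_iN_i(c)}=\widehat P_\alpha(\cdot\mid c).$$
Choose $\Gamma'$ so that the error is at most $\epsilon$. If $o_{c'}\in[0,1]^V$ are the output blocks, the final MLP selects block $c$ by computing $\sum_{c'}\mathrm{ReLU}(o_{c'}+\mathbf 1[c'=c]-1)$.

The positional table uses only frame and slot indices, so the same weights serve every layout. ∎
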